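# A short proof that KWIK-Rmax is PAC-MDP

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Littman, Walsh and Strehl proved that a KWIK (knows what it knows) learner for the model of a Markov decision process yields a sample-efficient reinforcement-learning algorithm. We reprove their theorem, for the same algorithm and parameters, using only the Bellman equation and Markov's inequality. The proof follows a single quantity: the amount by which the agent overestimates its own future return. It also removes a logarithmic factor from the bound, and a two-state example shows that the resulting bound is tight up to a constant.

**Keywords** Reinforcement learning · Knows What It Knows (KWIK) · PAC-MDP · Sample complexity · Exploration

## 1 Motivation

A KWIK learner must either predict accurately or answer "I don't know" ($\perp$), and it may answer $\perp$ only a bounded number of times. The algorithm `KWIK-Rmax` plans with such a learner's predictions and treats every $\perp$ as a promise of maximal reward, as in Rmax (Brafman and Tennenholtz 2002). The main theorem of Li et al. (2011, Theorem 3) says that this suffices for efficient exploration. If the model learners answer $\perp$ at most $B$ times in total, then with probability at least $1-\delta$ the agent is $\epsilon$-optimal on all but

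$$O\left(\frac{B}{\epsilon(1-\gamma)^2}\,\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\right) \tag{1}$$

timesteps, where $\gamma$ is the discount factor.

The usual proof compares the true process, the learned model and a hybrid of the two over a long window of future timesteps. In this paper we look only one step ahead. As long as the agent uses accurate predictions, its overestimate of its own return, less a small tolerance, must grow in expectation by a factor of $1/\gamma$ per step. The overestimate is bounded, so sustained growth requires frequent interruptions, and each interruption costs a $\perp$.

Section 2 illustrates this idea. Section 3 gives the definitions and discusses earlier proofs. Section 4 states the theorem and the two lemmas behind it, and Sect. 5 concludes. The entire proof is in Appendix A. Appendix B, which that proof does not use, shows tightness.

## 2 A KWIK-Rmax example

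Throughout the paper, $h=1-\gamma$. Suppose $\gamma\ge 1/2$ and $\epsilon h\le 1/12$. There are two states, 0 and 1, and the agent starts in state 0, where it has two actions:

- *Waiting* pays $2\epsilon h$ and stays in state 0.
- *Knocking* pays nothing. It leads to state 1 with probability $p=\dfrac{3\epsilon h^2}{\gamma(1-3\epsilon h)}$ and otherwise stays in state 0.

In state 1, both actions pay nothing and lead back to state 0. It is therefore optimal to wait forever, which is worth $2\epsilon$.

Suppose the learners predict everything exactly, except that the reward learner answers $\perp$ in state 1 until it has received $B\ge1$ samples. Until then, the agent believes that state 1 is worth $1/h$. It values knocking at $3\epsilon$, so it knocks.

Every prediction about the immediate effect of a knock is correct, yet the agent's estimate of its return is much too high. No reward arrives to justify the estimate, so the Bellman equation requires the next estimate to be $3\epsilon/\gamma$ on average. This growth comes from rare jumps to $1/h$, and each jump uses up one $\perp$. The agent thus wastes about $B/p$ timesteps, which is of order $B/(\epsilon h^2)$. We will see that no MDP is worse by more than a constant factor.

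## 3 Formal definitions and related analyses

### 3.1 MDPs and sample complexity

Let $M=\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ be a Markov decision process (MDP) with rewards in $[0,1]$ and $\gamma\in(0,1)$. The state and action spaces may be infinite. Like Li et al., we assume the measurability needed for value functions to be defined. Write $Tf(s,a)$ for the mean of $f$ under $T(\cdot\mid s,a)$. The optimal value functions take values in $[0,1/h]$ and satisfy the Bellman equation

$$Q^*=R+\gamma TV^*,\qquad V^*(s)=\sup_a Q^*(s,a).$$

At timestep $t$ the agent is in state $s_t$, takes action $a_t$, receives $r_t=R(s_t,a_t)$, and moves to $s_{t+1}\sim T(\cdot\mid s_t,a_t)$. Let $\mathbf E_t$ denote expectation given everything up to and including the choice of $a_t$. The value of the agent's nonstationary policy at time $t$ is

$$W_t=\mathbf E_t\Big[\sum_{k\ge0}\gamma^k r_{t+k}\Big]=r_t+\gamma\,\mathbf E_tW_{t+1}. \tag{2}$$

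**Definition 1** Timestep $t$ is *bad* if $W_t<V^*(s_t)-\epsilon$. Let $b_t$ be the indicator of this event. The *sample complexity of exploration* (Kakade 2003) is $\sum_{t\ge1}b_t$. An algorithm is *PAC-MDP* if, with probability at least $1-\delta$, this sum is bounded by a polynomial in $1/\epsilon$, $1/\delta$, $1/h$ and the complexity of the class of MDPs.

### 3.2 KWIK learners and KWIK-Rmax

A KWIK learner with parameters $(\epsilon',\delta')$ holds a predictor that maps each input to an output or to $\perp$. Inputs are chosen adversarially. When the learner answers $\perp$ it receives a sample, and only then does its predictor change. It has *KWIK bound* $B(\epsilon',\delta')$ if, with probability at least $1-\delta'$ over the whole run, all its non-$\perp$ predictions are $\epsilon'$-accurate and it receives at most $B(\epsilon',\delta')$ samples. A class is *KWIK-learnable* if this bound can be made polynomial in $1/\epsilon'$, $1/\delta'$ and the complexity of the class.

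As in the analysis of Li et al., accuracy applies to the whole predictor, since an adversary who sees the predictor can present any input on which it is wrong.

`KWIK-Rmax` uses two learners with inputs in $\mathcal S\times\mathcal A$. The learner $\mathbf A_T$ predicts next-state distributions, with error measured in $\ell_1$ distance. The learner $\mathbf A_R$ predicts rewards in $[0,1]$, with error measured by absolute value.

**Algorithm 1** `KWIK-Rmax` (Li et al. 2011). Run $\mathbf A_T$ with parameters $(\epsilon_T,\delta_T)$ and $\mathbf A_R$ with parameters $(\epsilon_R,\delta_R)$. At each timestep $t$:

1. Call $(s,a)$ *known* if neither predictor gives $\perp$ there. Form the MDP $\hat M_t$ in which known pairs have their predicted transitions and rewards, and unknown pairs are self-loops with reward 1. Let $\hat Q_t$ and $\hat V_t$ be its optimal value functions.
2. Compute $Q_t$ with $|Q_t-\hat Q_t|\le\epsilon_P$ everywhere, and take $a_t\in\arg\max_aQ_t(s_t,a)$.
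3. Give the observed next state or reward to whichever learners answered $\perp$ at $(s_t,a_t)$.

We call $\hat M_t$ *accurate* if, at every known pair, its transition error is at most $\epsilon_T$ and its reward error is at most $\epsilon_R$.

### 3.3 Connection to earlier proofs

Li et al. (2011) introduce a third MDP that agrees with $M$ on known pairs and with $\hat M_t$ elsewhere. They prove a simulation lemma and quote the bound of Singh and Yee (1994) on the loss of a greedy policy. With these tools they verify the three hypotheses of a generic PAC-MDP theorem of Strehl et al. (2006, Proposition 1).

That theorem in turn follows Kakade (2003); see also Strehl et al. (2009). Its proof truncates returns after about $h^{-1}\ln(1/(\epsilon h))$ steps and couples the agent with a stationary policy in the third MDP. It then applies a concentration inequality to the windows in which an unknown pair is likely to be reached. The truncation is the source of the last logarithm in (1).

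Li (2009, Theorem 21) makes the dependence on $\ln(1/\delta)$ additive, and Szita and Szepesvári (2011) extend the theorem to learners with approximation error. To our knowledge, all previous proofs rely on truncation. The proof below needs no truncation, third MDP, coupling or greedy-policy bound. Of the simulation lemma, only a short one-sided comparison remains, and we prove it directly.

### 3.4 Other related arguments

Several of our ingredients have precedents.

- *Optimism.* The comparison of $\hat V_t$ with $V^*$ in Appendix A.1 is the standard contraction argument behind simulation lemmas.
- *One-step recursions* for the difference between an optimistic value and the agent's return are common in regret analysis. Liu and Su (2020) use one for discounted MDPs.
- *Clipping.* Zhang et al. (2020) bound the sample complexity of tabular algorithms by discarding small Bellman errors and summing the rest over a truncated horizon. We instead clip the overestimate of the entire return.
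- *Drift with resets.* Lemma 2 is an exponential supermartingale argument of a familiar kind. Its closest relative is Lemma 9 of Zhou et al. (2026), from a study of episodic regret, which also pays a constant factor at each reset of a bounded process. The reset times are deterministic there and history-dependent here.

Our contribution is the choice of the process (4) below, which reduces the theorem to a drift argument.

## 4 Sample complexity of KWIK-Rmax

### 4.1 Results

**Theorem 1** *Let $M$ belong to a class of MDPs whose transition and reward functions are KWIK-learned by $\mathbf A_T$ and $\mathbf A_R$, with bounds $B_T$ and $B_R$. Let $0<\epsilon<1/h$ and $0<\delta<1$. Run* `KWIK-Rmax` *with*

$$\epsilon_T=\frac{\epsilon h^2}{16},\qquad \epsilon_R=\frac{\epsilon h}{16},\qquad \epsilon_P=\frac{\epsilon h}{24},\qquad \delta_T=\delta_R=\frac\delta4,$$

*and put $B=B_T(\epsilon_T,\delta_T)+B_R(\epsilon_R,\delta_R)$. With probability at least $1-\delta$, the number of bad timesteps is at most*

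$$\frac{4\,\big(B+\ln(4/\delta)\big)}{\epsilon(1-\gamma)^2}. \tag{3}$$

*In particular,* `KWIK-Rmax` *is PAC-MDP for every KWIK-learnable class.*

The parameters are exactly those of Li et al., whose statement suppresses the constants in the arguments of $B_T$ and $B_R$. Bound (3) implies (1), with the usual convention that $B$ and the logarithms in (1) are at least 1. The restriction on $\epsilon$ loses nothing, because no timestep is bad when $\epsilon\ge1/h$.

No bound for this algorithm in terms of $B$, $\epsilon$, $\delta$ and $\gamma$ alone can be of smaller order.

**Theorem 2** *Let $0<\delta<1/2$. In the example of Sect. 2, with the parameters of Theorem 1, the number of bad timesteps exceeds*

$$\frac{B+\ln(1/\delta)}{32\,\epsilon(1-\gamma)^2}$$

*with probability greater than $\delta$.*

### 4.2 Analysis

Set $u_t=0$ if $\hat M_t$ is accurate and $(s_t,a_t)$ is known, and $u_t=1$ otherwise. Define the agent's overestimate beyond a tolerance of $\epsilon/4$, and its scaled positive part:

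$$G_t=\hat V_t(s_t)-W_t-\frac\epsilon4,\qquad X_t=h\max\{G_t,0\}. \tag{4}$$

Since $\hat V_t\le1/h$ and $W_t\ge0$, we have $X_t\in[0,1]$ whether or not the model is accurate. The variables $X_t$, $b_t$ and $u_t$ are *adapted*, meaning that they are determined by the history on which $\mathbf E_t$ conditions.

The first lemma says that $X_t$ drifts upward when $u_t=0$, and does so by a definite amount on bad timesteps.

**Lemma 1** *Under the assumptions of Theorem 1, whenever $u_t=0$,*

$$\mathbf E_tX_{t+1}\ge X_t+\frac{\epsilon h^2}{2}\,b_t.$$

The second lemma limits how often a bounded process can behave this way. It does not involve MDPs.

**Lemma 2** *Let $X_t\in[0,1]$ and $b_t,u_t\in\{0,1\}$ be adapted sequences, and let $0<\kappa\le1/4$. Suppose that $\mathbf E_tX_{t+1}\ge X_t+2\kappa b_t$ whenever $u_t=0$. Then, for all $B,L\ge0$,*

$$\Pr\Big(\sum_{t\ge1} u_t\le B\ \text{ and }\ \sum_{t\ge1} b_t>L\Big)\le2e^{B-\kappa L}.$$

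The planner enters the proof only through the inequality $\hat V_t(s_t)\le\hat Q_t(s_t,a_t)+2\epsilon_P$. It therefore needs to be accurate only at the current state. It may also return different answers on different visits, so the caching assumption in footnote 15 of Li et al. is unnecessary.

## 5 Conclusion and future work

The PAC-MDP guarantee for `KWIK-Rmax` follows from a one-step inequality for the agent's overestimate of its own return. This argument also determines the worst-case cost of a $\perp$, which is of order $1/(\epsilon(1-\gamma)^2)$ bad timesteps.

Sharper algorithms for finite MDPs, such as that of Lattimore and Hutter (2012), replace the distinction between known and unknown pairs by graded, variance-dependent confidence. It would be interesting to know whether a process like (4) can shorten their analyses too.

## Appendix A: Proof of Theorem 1

### A.1 Proof of Lemma 1

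Fix a history with $u_t=0$. The model $\hat M_t$ is accurate and $0\le\hat V_t\le1/h$, so the Bellman equation of $\hat M_t$ gives

$$\big|\hat Q_t-R-\gamma T\hat V_t\big|\le\epsilon_R+\frac{\epsilon_T}{h}=\frac{\epsilon h}{8}\qquad\text{at every known pair.} \tag{5}$$

We use (5) once in each direction.

**Step 1: $X_t$ is large on a bad timestep.** Let $d=\sup_{s,a}\big(Q^*-\hat Q_t\big)(s,a)$, so that $V^*-\hat V_t\le d$. At a known pair, (5) gives $Q^*-\hat Q_t\le\gamma d+\epsilon h/8$. At an unknown pair, the self-loop can be repeated forever, so $\hat Q_t=1/h\ge Q^*$. Hence $d\le\max\{0,\gamma d+\epsilon h/8\}$, which forces $d\le\epsilon/8$.

If $t$ is bad, it follows that $G_t>\epsilon-\epsilon/8-\epsilon/4>\epsilon/2$. Thus

$$X_t\ge\frac{\epsilon h}{2}\,b_t. \tag{6}$$

**Step 2: $X_t$ grows geometrically.** The pair $(s_t,a_t)$ is known, so neither learner receives a sample and $\hat V_{t+1}=\hat V_t$. The choice of $a_t$, inequality (5), and $2\epsilon_P+\epsilon h/8\le\epsilon h/4$ give

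$$\hat V_t(s_t)\le\hat Q_t(s_t,a_t)+2\epsilon_P\le r_t+\gamma\,\mathbf E_t\hat V_{t+1}(s_{t+1})+(1-\gamma)\frac{\epsilon}{4}.$$

Subtracting (2), and then $\epsilon/4$ from both sides, yields $G_t\le\gamma\,\mathbf E_tG_{t+1}$. Since $X_{t+1}$ is at least both $hG_{t+1}$ and 0, we get $X_t\le\gamma\,\mathbf E_tX_{t+1}$. By $1/\gamma\ge1+h$ and (6),

$$\mathbf E_tX_{t+1}\ge X_t+hX_t\ge X_t+\frac{\epsilon h^2}{2}\,b_t.\qquad\square$$

### A.2 Proof of Lemma 2

Put $Y_t=2-X_t\in[1,2]$. If $u_t=0$, then $\mathbf E_tY_{t+1}\le Y_t-2\kappa b_t\le Y_t(1-\kappa b_t)$. If $u_t=1$, then $\mathbf E_tY_{t+1}\le2\le Y_te^{3/4}$. In both cases,

$$\mathbf E_tY_{t+1}\le Y_t\,e^{u_t-\kappa b_t}.$$

By induction on $n$, the variable $\Phi_n=Y_{n+1}\exp\big(\sum_{t\le n}(\kappa b_t-u_t)\big)$ therefore has expectation at most $\mathbf E Y_1\le2$.

On the event that $\sum_{t\ge1}u_t\le B$ and $\sum_{t\le n}b_t>L$, we have $\Phi_n\ge e^{\kappa L-B}$. By Markov's inequality, this event has probability at most $2e^{B-\kappa L}$. These events increase with $n$, and their union is the event in the lemma. $\square$

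### A.3 Proof of Theorem 1

With probability at least $1-\delta_T-\delta_R=1-\delta/2$, both learners meet their guarantees. In that case every $\hat M_t$ is accurate. Each visit to an unknown pair gives some learner a sample, so $\sum_tu_t\le B$.

By Lemma 1, the hypothesis of Lemma 2 holds with $\kappa=\epsilon h^2/4\le1/4$. Take $L=(B+\ln(4/\delta))/\kappa$, which is the bound (3). Then

$$\Pr\Big(\sum_tb_t>L\Big)\le\Pr\Big(\sum_tu_t>B\Big)+2e^{B-\kappa L}\le\frac\delta2+\frac\delta2=\delta.\qquad\square$$

## Appendix B: Proof of Theorem 2

The learners of Sect. 2 have KWIK bounds $B_T=0$ and $B_R=B$. The assumptions $\gamma\ge1/2$ and $\epsilon h\le1/12$ give $p\le8\epsilon h^2\le1/3$.

Before the $B$th visit to state 1, we have $\hat V_t(1)=1/h$ and $\hat V_t(0)=3\epsilon$. Indeed, these values solve the model's Bellman equation, because they give

$$\hat Q_t(0,\text{knock})=\gamma\Big(\frac ph+3\epsilon(1-p)\Big)=3\epsilon,\qquad \hat Q_t(0,\text{wait})=2\epsilon h+3\gamma\epsilon=3\epsilon-\epsilon h.$$

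The difference exceeds $2\epsilon_P$, so the agent knocks whenever it is in state 0 during this period.

From such a timestep, let $\tau$ be the number of steps needed to reach state 1. Then $3\epsilon=\hat V_t(0)=\mathbf E_t[\gamma^\tau]/h$, so $\mathbf E_t[\gamma^\tau]=3\epsilon h\le1/4$. The agent earns nothing before it reaches state 1, and no true reward exceeds $2\epsilon h$. Hence

$$W_t\le2\epsilon\,\mathbf E_t[\gamma^\tau]\le\epsilon/2<V^*(0)-\epsilon,$$

and the timestep is bad. The number of bad timesteps is therefore at least $K$, the number of independent trials of success probability $p$ needed for $B$ successes.

Let $L=\max\{B,\ln(1/\delta)\}/(2p)$. Since $p\le8\epsilon h^2$, this is at least the bound in the theorem.

If $B\ge\ln(1/\delta)$, the first $\lfloor L\rfloor$ trials contain at most $B/2$ successes in expectation. Markov's inequality then gives $\Pr(K>L)\ge1/2>\delta$.

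Otherwise, the first $\lfloor L\rfloor$ trials all fail with probability at least $(1-p)^L>e^{-2pL}=\delta$, and again $\Pr(K>L)>\delta$. $\square$
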